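\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Convergence Stability of Non-Isolated Minima\\ of Piecewise Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a finite composition of analytic mappings and the maximum operator. Deng, Li and Li showed that the isolated local minimum points of $f$ are stable under small numerical errors. This paper proves that every local minimum point, isolated or not, is asymptotically as stable as a minimum point of a convex function. If the initial distance and all the errors add up to a small number $\eta$, then gradient descent, the proximal point method and the subgradient flow stay within distance $(1+o(1))\eta$ and converge. The errors may be adversarial, may increase $f$, and need not decay at any rate. The proof rests on a logarithmic Euler identity. Near any point $x^*$, normalized by $f(x^*)=0$, there is a convex function $\Phi$ with almost spherical level sets such that $\inn{\nabla\Phi}{g}=f\log(1/|f|)+O(|f|)$ for every subgradient $g$. Polynomial examples mark the limits of the result. Summable errors can destroy convergence at saddle points, and they can destroy stability at minimum points for general descent methods.
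\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\[\mathrm{Minimize}\quad f(x),\quad x\in\Omega,\]
where $f$ is a finite composition of analytic mappings and the maximum operator and $\Omega\subseteq\R^n$ is a cube. The proofs use less: $\Omega$ may be any compact subanalytic set, and $f$ any locally Lipschitz subanalytic function on a neighborhood of $\Omega$.

Deng, Li and Li \cite{DLL} asked where an optimization method converges when it starts near a stationary point and suffers small numerical errors. They proved that all reasonable methods return to that point exactly when it is an isolated local minimum point. In their motivating example, the loss of a deep network, overparametrization and scaling symmetries typically make minima non-isolated. An exact return is then impossible, because an error along the set of minima is never corrected. The question becomes whether a small total error can move the outcome far, or prevent convergence altogether.

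For convex functions the answer is classical. An exact step does not increase the distance to any minimum point, a property called Fej\'er monotonicity. Errors therefore merely add up, and summable errors preserve convergence \cite{Roc,Com}. For nonconvex functions a tiny error can put the iterate in a neighboring valley, along which it slides much farther than the size of the error. This can happen arbitrarily often. We prove that the convex conclusion survives nevertheless.

A \emph{run} is a sequence $x_{k+1}=x_k^++e_k$. The errors $e_k\in\R^n$ are arbitrary, and each $x_k\mapsto x_k^+$ is a step of one of the following two types, with step size $\alpha=\alpha_k>0$.
\begin{itemize}
\item A \emph{proximal step}: $x^+\in\Omega$, $x-x^+\in\alpha\,\partial_\Omega f(x^+)$ and $\norm{x^+-x}\le\lambda$. Here $\partial_\Omega f$ is the Clarke subdifferential plus the normal cone, and $\alpha$ is unrestricted. The \emph{length bound} $\lambda$ excludes jumps to distant parts of $\Omega$.
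\item A \emph{gradient step}: $x^+=x-\alpha\nabla f(x)$ with $\alpha\le\bar\alpha$, for a fixed $\bar\alpha<2/L$. These steps are allowed when the point $x^*$ under study is interior to $\Omega$ and $\nabla f$ exists and is $L$-Lipschitz near it.
\end{itemize}
A \emph{trajectory} is a locally absolutely continuous curve $x:[0,\infty)\to\Omega$ with $\dot x\in-\partial_\Omega f(x)+e$ almost everywhere. The \emph{budget} at $x^*$ is $\norm{x_0-x^*}+\sum_k\norm{e_k}$ for a run, and $\norm{x(0)-x^*}+\int_0^\infty\norm{e}$ for a trajectory.

\begin{theorem}[Stability of every local minimum]\label{thm:main}
Let $x^*$ be a local minimum point of $f$ on $\Omega$. There are $\lambda,C>0$ and $\eta_0\in(0,1)$ such that every run with length bound $\lambda$ and budget at most $\eta\in(0,\eta_0]$ satisfies
\begin{equation}\label{eq:main}
\norm{x_k-x^*}\le\Bigl(1+\frac{C}{\log(1/\eta)}\Bigr)\eta\qquad\text{for all }k.
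\end{equation}
If moreover $\sum_k\alpha_k=\infty$, the run converges to a local minimum point with value $f(x^*)$. The same bound and the same convergence hold for trajectories.
\end{theorem}

The leading constant $1$ is optimal even for a constant function, and the threshold $2/L$ is optimal even for a convex quadratic. No {\L}ojasiewicz exponent enters the bound or the assumption on the errors. Theorem~\ref{thm:bregman} gives a version for projected and proximal gradient methods.

The Euclidean distance to $x^*$ need not decrease along exact steps. Our main tool supplies a substitute that does. Write $\ell(v):=v\log(1/\norm v)$ for a vector or scalar $v$, with $\ell(0):=0$.

\begin{theorem}[Euler lemma]\label{thm:euler}
Let $x^*$ be any point of $\Omega$, and put $t(x):=f(x)-f(x^*)$. There are a ball $U$ centered at $x^*$, a constant $C$, and $\Phi\in C^1(U)$ with $\Phi(x^*)=0$, such that for all distinct $x,x+v\in U$:
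\begin{enumerate}[label=(\alph*)]
\item $\norm{\nabla\Phi(x)-\ell(x-x^*)}\le C\norm{x-x^*}$;
\item $\frac12\norm v^2\le\Phi(x+v)-\Phi(x)-\inn{\nabla\Phi(x)}{v}\le\frac12\norm v^2\bigl(\log(1/\norm v)+C\bigr)$;
\item if $x\in\Omega$ and $g\in\partial_\Omega f(x)$, then $|\inn{\nabla\Phi(x)}{g}-\ell(t(x))|\le C|t(x)|$.
\end{enumerate}
\end{theorem}

The model is a monomial $f=x_1^{\beta_1}\cdots x_n^{\beta_n}$. It satisfies $\sum_i\ell(x_i)\,\partial f/\partial x_i=\ell(f)$ whatever its exponents are. The lemma says that every $f$ in our class obeys this identity up to $O(|f|)$, with a vector field that is the Euclidean gradient of a convex function. To build the field, we stratify the graph of $f$ together with the hyperplane at height $f(x^*)$. We then construct a potential whose gradient is tangent to every stratum and has increments $\ell(v)+O(\norm v)$ in normal directions $v$.

These results characterize stability without an isolation hypothesis. The precise notion is given in Definition~\ref{def:stable}.

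\begin{theorem}[Equivalent condition]\label{thm:iff}
A point of $\Omega$ is stable under summable errors if and only if it is a local minimum point. Furthermore, consider a run with summable errors whose proximal steps, if there are infinitely many, have lengths tending to zero. If a local minimum point $x^*$ is a cluster point of the run, then the run converges to $x^*$.
\end{theorem}

The necessity part and the error-free case are essentially known. Absil and Kurdyka \cite{AK} proved that the Lyapunov stable equilibria of an analytic gradient flow are its local minimum points. Theorem~3.2 of \cite{Stab} gives this for unperturbed subanalytic subgradient flows. (That preprint also concerns robust stability; our comparison is only with its unperturbed theorem.) Josz and Lai \cite{JL} proved that strict local minima are stable for the constant-step subgradient method.

The usual treatments of errors go through the {\L}ojasiewicz inequality and prove that the path has finite length. They either keep an exact descent condition \cite{AMA,ABS,FGP}, or require a decay rate such as $\int_T^\infty\norm e^2=O(T^{-1-\delta})$ \cite{HT,CJ}. Under mere summability the length can be infinite (Example~\ref{ex:min}), so that route is closed. To our knowledge Theorem~\ref{thm:main} is new even for gradient descent on a polynomial. The stratifications we use are due to Mostowski \cite{Mos} and Parusi\'nski \cite{Par88,Par94}. Lai and Song \cite{LS} applied them to the error-free subgradient method with steps of order $1/k$; see also \cite{CS}.

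Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:nec} gives the counterexamples. Section~\ref{sec:euler} proves the Euler lemma. Section~\ref{sec:stab} derives the stability theorems, and Section~\ref{sec:disc} lists open problems.

\section{Preliminaries}\label{sec:pre}
\subsection*{Sets and Euclidean spaces}
We write $\norm\cdot$ for the Euclidean norm and its operator norm, $B(x,r)$ for an open ball, and $\preceq$ for the order on symmetric matrices. The letter $C$ and the constants in $O(\cdot)$ may change from line to line. They depend on the fixed data, and never on variable points, scales or runs.

\subsection*{Mappings and functions}
A set is \emph{subanalytic} if it is locally a projection of a bounded semi-analytic set. A function is subanalytic if its graph is. We use the standard closure properties of this class \cite{BM}. In particular, the distance to a compact subanalytic set is subanalytic, and so is the image of such a set under a continuous subanalytic mapping. Finite compositions of analytic mappings and the maximum operator are locally Lipschitz and subanalytic. A function is $C^{1,1}$ if its gradient is Lipschitz.

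\subsection*{Terminology in optimization}
The Clarke subdifferential $\bar\partial f(x)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to x$ through points of differentiability. A vector $\nu$ is a Fr\'echet normal to $\Omega$ at $x$ if $\inn{\nu}{y-x}\le o(\norm{y-x})$ as $y\to x$ in $\Omega$. The normal cone $N_\Omega(x)$ consists of the limits of Fr\'echet normals at points tending to $x$. We put
\[\partial_\Omega f(x):=\bar\partial f(x)+N_\Omega(x).\]
Every local minimum point $x^+$ of $f+\norm{\cdot-x}^2/(2\alpha)$ on $\Omega$ satisfies $x-x^+\in\alpha\,\partial_\Omega f(x^+)$.

Results quoted from the literature are labeled as propositions.

\section{Necessity of the Hypotheses}\label{sec:nec}
Analyticity cannot be relaxed to $C^\infty$ smoothness, even in the absence of errors \cite{AK}. The two examples below show what can go wrong for polynomials. In both, $\Omega$ is a large cube and $\alpha>0$ is fixed.

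The first example shows that the cluster point in Theorem~\ref{thm:iff} cannot be an arbitrary stationary point. Thus {\L}ojasiewicz's convergence theorem as a whole does not tolerate summable errors.

\begin{example}\label{ex:saddle}
Let $p(\tau,y):=-1+6\tau^2-3\tau^4+\frac y2(5\tau^3-3\tau^5)$ and
\[f(y,u,w):=u^{15}p(w/u^3,y)=-u^{15}+6u^9w^2-3u^3w^4+\tfrac y2(5u^6w^3-3w^5).\]
The derivative $\partial p/\partial\tau$ vanishes for $\tau\in\{-1,0,1\}$. On the three corresponding sheets $w=\tau u^3$, $u>0$, we get
\[\nabla f=(\tau u^{15},\,15\,p\,u^{14},\,0),\qquad p(0,y)=-1,\qquad p(\pm1,y)=2\pm y.\]
Run gradient descent, with errors only in $w$, placing each iterate on a sheet of our choice. The total error equals the total variation of $w$.

Let $h$ be small and start with $u\in[h/2,h]$. A \emph{cycle} uses $\tau=0$ until $u\ge2h$, and then a fixed $\tau=\pm1$ until $u\le h$. Each step changes $u$ by $O(h^{14})$, so $u$ stays in $[h/2,3h]$. In the second phase, while $|y|\le1$, we have $p\in[1,3]$ and $|\Delta y|=u|\Delta u|/(15p)$. A cycle therefore moves $y$ in the direction $-\tau$ by an amount comparable to $h^2$. Its total error is $O(h^3)$.

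Hence $O(h^{-2})$ cycles sweep $y$ across $[-\frac12,\frac12]$ in either direction, with total error $O(h)$. After a sweep, prolong the last phase until $u\le h/2$, halve $h$, and sweep back. The total error is $O(h_0)$, where the initial scale $h_0$ is as small as we like. The run is bounded, and every point of $[-\frac12,\frac12]\times\{(0,0)\}$ is a cluster point.
\end{example}

The second example concerns minimum points. It shows that Theorem~\ref{thm:main} cannot cover all descent methods, as the theorem of \cite{DLL} for isolated minima does. It also shows that convergence cannot be upgraded to finite length.

\begin{example}\label{ex:min}
Let $f(y,u,z,w):=F^2$, where $F:=2u^{11}+\frac z2(3u^6w-w^3)$. The origin is a global minimum point. For $u>0$, $|z|\le u^2$ and $w=\tau u^3$ with $\tau=\pm1$, we have
\[u^{11}\le F\le3u^{11},\qquad\nabla f=2Fu^9\,(0,\beta u,\tau,0),\qquad\beta:=22+9\tau z/u^2\in[13,31].\]
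Start at $(0,h,0,h^3)$ with $h$ small. After each step, use an error to restore $w=\tau u^3$, and flip the sign of $\tau$ whenever $\tau z\le-u^2/2$. A flip costs $2u^3$. In both cases below, a step decreases $\tau z$ by $|\Delta z|=2\alpha Fu^9=O(u^{20})$ and decreases $u^2$ by at most $|\Delta z|$. So the condition $|z|\le u^2$ persists.

\emph{General descent steps are unstable.} Fix any $\kappa\in(0,1)$ and replace $\nabla f$ by $\tilde g:=2Fu^9(-\kappa/2,0,\tau,0)$. For small $h$ we have $\norm{\tilde g-\nabla f}\le\kappa\norm{\nabla f}$. For small $\alpha$ these are descent steps of the kind treated in \cite{AMA,ABS}. Now $u=h$ is constant, and $y$ gains at least $\kappa h^2/2$ between consecutive flips. Thus $y$ reaches $1$ with budget $O(h/\kappa)$, which tends to zero with $h$.

\emph{Exact gradient steps can have infinite total length.} With the true gradient, each step decreases $u$ by $\beta u|\Delta z|$. If $\sum|\Delta z|$ were finite, then $u$, and hence $|\Delta z|$, would be bounded away from zero. This is absurd, so the length is infinite. Between consecutive flips, $z$ travels at least $u^2/2$ and so $u$ decreases by at least $6u^3$, where $u$ is the value at the later flip. The flips therefore cost $O(h)$ in total, and the remaining errors cost at most $h^3$.
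\end{example}

\section{Proof of the Euler Lemma}\label{sec:euler}
We first state a geometric theorem about stratified sets and prove it in three steps. Resolution of singularities gives tangent vectors with logarithmic increments at boundedly many points. An integral over scales gives a potential with the same increments in normal directions. Comparing the two shows that a $C^{1,1}$ correction makes the gradient tangent. The Euler lemma then follows by applying the theorem to a graph.

\subsection{Subanalytic Geometry}
A \emph{stratification} of a compact subanalytic set $X\subseteq\R^N$ is a chain
\[\varnothing=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_N=X\]
of closed subanalytic sets such that each $S_j:=X_j\setminus X_{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The \emph{strata} are the connected components of the $S_j$. For $a\in S_j$, let $T_a$ be the tangent space of $S_j$, let $P_a$ be the orthogonal projection onto $T_a$, and let $Q_a:=I-P_a$. For $j\ge1$ put $\delta(a):=\dist(a,X_{j-1})$. A vector field $F$ on $X$ is \emph{tangent} if $F(a)\in T_a$ for all $a$.

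\begin{proposition}[Lipschitz stratification, \cite{Par88,Par94,NV}]\label{prop:lip}
Let $X$ be compact and subanalytic, and let finitely many compact subanalytic subsets be given, one of them a single point. There is a stratification of $X$ in which each given subset is a union of strata and the following holds:
\begin{itemize}
\item[\textup{(E)}] For $j\ge1$, $a\in S_j$ and $u\in T_a$, there is a tangent field $F$ on $X$ with $F(a)=u$ and Lipschitz constant at most $C\norm u/\delta(a)$.
\end{itemize}
\end{proposition}
Property (E) is the extension property that characterizes Lipschitz stratifications \cite[Proposition~1.5]{Par88}, applied to the field equal to $u$ at $a$ and to $0$ on $X_{j-1}$.

\begin{proposition}[\cite{Kur}]\label{prop:kur}
Every bounded subanalytic set is a finite disjoint union of sets $Y$ in which any two points $y,y'$ are joined by a path in $Y$ of length at most $C\norm{y-y'}$.
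\end{proposition}

\begin{proposition}[Uniformization and normal crossings, {\cite[Theorem~0.1 and Section~4]{BM}}]\label{prop:res}
Every compact subanalytic set $Z\subseteq\R^M$ is the image of a compact analytic manifold under an analytic mapping $\pi$ with the following property. Near each point there are coordinates $u$ in which every component of $\pi$ is either identically zero or a monomial $u^\beta$ times a nonvanishing analytic function.
\end{proposition}

\begin{proposition}[Whitney--Glaeser extension, \cite{Whi,Gla}]\label{prop:whi}
Let $E\subseteq\R^N$, and let $G:E\to\R^N$ be Lipschitz with $|\inn{G(y)}{y'-y}|\le C\norm{y'-y}^2$ for all $y,y'\in E$. Then there is $\varphi\in C^{1,1}(\R^N)$ with $\varphi=0$ and $\nabla\varphi=G$ on $E$.
\end{proposition}

Here is the geometric theorem.

\begin{theorem}[Tangent potential]\label{thm:geo}
Let $X$ have diameter at most $1$ and a stratification satisfying \textup{(E)}, with $X_0\ne\varnothing$. There are $\rho\in C^1(\R^N)$ and symmetric matrices $A(a,s)$ such that, for all $a\in X$ and $0<s\le1$:
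\begin{enumerate}[label=(\roman*)]
\item $\nabla\rho(a+v)-\nabla\rho(a)=A(a,s)v+O(s)$ whenever $\norm v\le s$;
\item $Q_aA(a,s)=\log(1/s)\,Q_a+O(1)$;
\item $\displaystyle\Bigl(\log\frac1{\max\{s,\dist(a,X_0)\}}-C\Bigr)I\preceq A(a,s)\preceq\Bigl(\log\frac1s+C\Bigr)I$;
\item $\nabla\rho(a)\in T_a$.
\end{enumerate}
\end{theorem}

Properties (i) and (ii) have two consequences for $a\in X$ and $\norm v\le1$:
\begin{align}
Q_a\bigl(\nabla\rho(a+v)-\nabla\rho(a)\bigr)&=Q_a\ell(v)+O(\norm v),\label{eq:inc1}\\
\nabla\rho(a+v)-\nabla\rho(a)&=\ell(v)+O(\norm v)\qquad\text{if }v\perp T_a.\label{eq:inc2}
\end{align}
The second uses the transpose of (ii).

Fix $X$ as in the theorem. Split each $S_j$ into finitely many \emph{pieces} by Proposition~\ref{prop:kur}. The pieces of $S_0$ are points.

\begin{lemma}\label{lem:flat}
Let $j\ge1$ and $b\in S_j$.
\begin{enumerate}[label=(\alph*)]
\item For $y\in X$ we have $\norm{Q_yP_b}\le C\norm{y-b}/\delta(b)$. For $y\in S_j$ the same bound holds for $\norm{Q_y-Q_b}$.
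\item For $y,y'$ in one piece of $S_j$, we have $\norm{Q_b(y'-y)}\le C\norm{y'-y}\bigl(\norm{y-b}+\norm{y'-y}\bigr)/\delta(b)$.
\item For $u\in T_b$ we have $\dist(b+u,X_j)\le C\norm u^2/\delta(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $u\in T_b$ to a field $F$ by (E). Then $Q_yu=Q_y(F(b)-F(y))$, which gives the first bound. If $T_y$ and $T_b$ have equal dimension, then $\norm{Q_y-Q_b}=\norm{Q_yP_b}$, since both equal the sine of the largest principal angle.

(b) Join $y$ to $y'$ as in Proposition~\ref{prop:kur}, at unit speed. At almost every point $z$ of the path, the velocity lies in $T_z$. Its image under $Q_b$ has norm at most $\norm{Q_b-Q_z}$. Apply (a) and integrate.

(c) The function $D(\theta):=\dist(b+\theta u,X_j)$ is Lipschitz on $[0,1]$, and $D(0)=0$. Suppose $D(\theta)>0$, and let $y\in X_j$ be a nearest point. Then $\norm{y-b}\le2\norm u$, and the unit vector $\nu:=(b+\theta u-y)/D(\theta)$ is orthogonal to $T_y$. The upper right derivative of $D$ at $\theta$ is at most $\inn\nu u\le\norm{Q_yP_b}\norm u\le C\norm u^2/\delta(b)$. Integrating proves (c).
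\end{proof}

\subsection{Logarithmic Tangent Vectors}
\begin{lemma}\label{lem:log}
For any points $a_1,\dots,a_m\in X$ with $m\le N+2$, there are vectors $w_i\in T_{a_i}$ such that
\[w_i-w_k=\ell(a_i-a_k)+O(\norm{a_i-a_k})\qquad\text{for all }i,k.\]
The implied constant does not depend on the points.
\end{lemma}
\begin{proof}
Associate with an $m$-tuple the vector $z$ that lists the coordinates of all $a_i$, the coordinates of all $a_i-a_k$, and all the distances $\dist(a_i,X_j)$, $j\ge0$. These vectors form a compact subanalytic set $Z$. Take $\pi$ from Proposition~\ref{prop:res}, and cover its domain by finitely many compact sets, each inside a chart of the stated kind.

Write the given $z$ as $\pi(u)$ with $u$ in one of these compact sets. For small $|\theta|$, put $u_p(\theta):=u_p|u_p|^{-\theta}$ if $u_p\ne0$, and $u_p(\theta):=0$ otherwise. Then $u_p'(0)=\ell(u_p)$ is uniformly bounded. Let $z(\theta):=\pi(u(\theta))\in Z$.

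Each component of $z(\theta)$ is either identically zero or never zero. So each $a_i(\theta)$ remains in the same $S_j$, and $w_i:=a_i'(0)$ belongs to $T_{a_i}$. A nonzero component has the form $z_c=h(u)u^\beta$, where $\log|h|$ and its gradient are bounded. Hence
\[\frac{z_c'(0)}{z_c}=\log\frac1{|u^\beta|}+O(1)=\log\frac1{|z_c|}+O(1).\]
Apply this to the coordinates $z_c$ of $\Delta:=a_i-a_k$. Since $0\le|z_c|\log(\norm\Delta/|z_c|)\le\norm\Delta$, we obtain $z_c'(0)=z_c\log(1/\norm\Delta)+O(\norm\Delta)$.
\end{proof}

\subsection{A Potential with the Right Normal Increments}
\begin{lemma}\label{lem:first}
There are $\rho_0\in C^1(\R^N)$ and matrices $A(a,s)$ satisfying \textup{(i)--(iii)} of Theorem~\ref{thm:geo}.
\end{lemma}
\begin{proof}
For $0<\sigma\le1$ define
\[p_\sigma(x):=\min\Bigl\{2(N+1)\sigma^2,\ \min_{0\le j\le N}\bigl(\tfrac12\dist(x,X_j)^2+2j\sigma^2\bigr)\Bigr\}.\]
Let $q_\sigma$ be the convolution of $p_\sigma$ with a standard mollifier supported in $B(0,\sigma)$. Since $0\le p_\sigma\le C\sigma^2$, we have $\norm{D^kq_\sigma}\le C\sigma^{2-k}$ for $0\le k\le3$. Put
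\[\rho_0:=\int_0^1q_\sigma\,\frac{d\sigma}\sigma,\qquad A(a,s):=\int_s^1\nabla^2q_\sigma(a)\,\frac{d\sigma}\sigma.\]
Then $\rho_0$ is $C^1$. For $\norm v\le s$, the error in (i) is at most
\[C\int_0^s\sigma\,\frac{d\sigma}\sigma+C\int_s^1\frac{s^2}{\sigma}\,\frac{d\sigma}\sigma=O(s).\]

For (ii) and (iii), we show that $\nabla^2q_\sigma(a)$ is close to a projection at most scales. Fix $a\in X$. Put $r_{-1}:=1$ and $r_j:=\dist(a,X_j)$, so that $1\ge r_0\ge\dots\ge r_N=0$. Let $K:=2N+3$ and
\[J_j:=\{\sigma>0:r_j\le\sigma\le r_{j-1}/K\}.\]
These sets are disjoint. The rest of $(0,1]$ has $d\sigma/\sigma$-measure at most $(N+1)\log K$.

Suppose $J_j\ne\varnothing$, and let $b$ be a point of $X_j$ nearest to $a$. Then $b\in S_j$, and $\delta(b)\ge r_{j-1}/2$ if $j\ge1$. Let $\sigma\in J_j$ and $x\in B(a,\sigma)$, so that $\norm{x-b}\le2\sigma$. The $j$th term in the definition of $p_\sigma(x)$ is at most $2(j+1)\sigma^2$. The later terms and the constant $2(N+1)\sigma^2$ are at least this large. So are the earlier terms, because $\dist(x,X_{j-1})\ge(K-1)\sigma$. Therefore
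\begin{equation}\label{eq:p}
p_\sigma(x)=2j\sigma^2+\tfrac12\dist(x,X_j)^2\qquad\text{on }B(a,\sigma).
\end{equation}

Let $h_1,h_2,\dots$ be the distances from $b$ to the pieces of $S_j$, and put
\[\varepsilon(\sigma):=\frac\sigma{r_{j-1}}+\sum_{l:\,h_l\le4\sigma}\frac{h_l}\sigma.\]
The number of pieces is fixed, so $\int_{J_j}\varepsilon(\sigma)\,d\sigma/\sigma\le C$. We claim that
\begin{equation}\label{eq:d}
\bigl|\dist(x,X_j)-\norm{Q_b(x-b)}\bigr|\le C\varepsilon(\sigma)\sigma\qquad\text{on }B(a,\sigma).
\end{equation}
Suppose $j\ge1$. The upper bound on the distance follows from Lemma~\ref{lem:flat}(c) with $u=P_b(x-b)$. For the lower bound, let $y\in X_j$ be nearest to $x$. Then $\norm{y-a}\le3\sigma<r_{j-1}$ and $\norm{y-b}\le4\sigma$. So $y$ lies in a piece of $S_j$ with $h_l\le4\sigma$. Apply Lemma~\ref{lem:flat}(b) to $y$ and points of this piece whose distances to $b$ tend to $h_l$. This gives $\norm{Q_b(y-b)}\le h_l+C\sigma^2/r_{j-1}$. Since $\norm{x-y}\ge\norm{Q_b(x-b)}-\norm{Q_b(y-b)}$, the claim follows. For $j=0$ we have $Q_b=I$ and $\norm{y-b}=h_l\le4\sigma$, so \eqref{eq:d} is the triangle inequality.

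By \eqref{eq:p} and \eqref{eq:d}, on $B(a,\sigma)$ the function $p_\sigma$ differs by $O(\varepsilon(\sigma)\sigma^2)$ from a quadratic with Hessian $Q_b$. Hence
\[\nabla^2q_\sigma(a)=Q_b+O(\varepsilon(\sigma)).\]
Also $\norm{Q_a(Q_b-I)}=\norm{Q_aP_b}\le C\varepsilon(\sigma)$, by Lemma~\ref{lem:flat}(a) if $j\ge1$ and trivially if $j=0$.

Define $\Pi_\sigma:=Q_b$ on each $J_j$, with the corresponding $b$, and $\Pi_\sigma:=I$ elsewhere. We have proved
\[\int_0^1\Bigl(\norm{\nabla^2q_\sigma(a)-\Pi_\sigma}+\norm{Q_a(\Pi_\sigma-I)}\Bigr)\frac{d\sigma}\sigma\le C.\]
This gives (ii). It gives (iii) as well, because $0\preceq\Pi_\sigma\preceq I$ and $\Pi_\sigma=I$ for $\sigma\ge r_0$.
\end{proof}

\subsection{Making the Gradient Tangent}
Adding a $C^{1,1}$ function preserves (i)--(iii), with the same matrices. We use such additions to obtain (iv) on $X_0,X_1,\dots$ in turn. The next lemma is the key step. Although the gradient is not Lipschitz, its normal component is.

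\begin{lemma}\label{lem:normal}
Let $j\ge1$. Suppose $\rho$ satisfies \textup{(i)--(iii)}, and satisfies \textup{(iv)} on $X_{j-1}$. Then $\nu(y):=Q_y\nabla\rho(y)$ is Lipschitz on $X_j$.
\end{lemma}
\begin{proof}
Since $\nu=0$ on $X_{j-1}$, it suffices to compare $y\in S_j$ with $y'\in X_j$. Put $a_0:=y$. Whenever $a_i\in S_k$ with $k\ge1$, let $a_{i+1}$ be a point of $X_{k-1}$ nearest to $a_i$. This chain ends at some $a_m\in X_0$ with $1\le m\le N$, and
\[\norm{a_i-a_{i+1}}=\delta(a_i),\qquad a_i-a_{i+1}\perp T_{a_{i+1}}.\]
Apply Lemma~\ref{lem:log} to $y',a_0,\dots,a_m$ to get tangent vectors $w',w_0,\dots,w_m$. Put $W_i:=\nabla\rho(a_i)-w_i$. For $i\ge1$ we have $W_i\in T_{a_i}$, and in particular $W_m=0$. The logarithmic terms in \eqref{eq:inc2} and Lemma~\ref{lem:log} cancel, so
\begin{equation}\label{eq:W}
\norm{W_i-W_{i+1}}\le C\delta(a_i)\qquad(0\le i<m).
\end{equation}

For $i=m,\dots,1$ we construct a $C$-Lipschitz tangent field $F_i$ on $X$ with $F_i(a_i)=W_i$. Take $F_m:=0$. Given $F_{i+1}$, the vector $W_i-F_{i+1}(a_i)$ lies in $T_{a_i}$, and by \eqref{eq:W} its norm is at most $C\delta(a_i)$. Extend it by (E) and add the extension to $F_{i+1}$. There are at most $N$ steps, so the constants remain uniform.

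Using \eqref{eq:W} for $i=0$, we obtain
\[W_0=F_1(y)+R,\qquad\norm R\le C\delta(y).\]
Since $w_0$ and $F_1(y)$ lie in $T_y$, we have $\nu(y)=Q_yR$. If $y'\in X_{j-1}$, this already gives $\norm{\nu(y)-\nu(y')}\le C\delta(y)\le C\norm{y-y'}$.

Now let $y'\in S_j$. Apply \eqref{eq:inc1} at $y'$, and use $w_0-w'=\ell(y-y')+O(\norm{y-y'})$ together with $Q_{y'}w'=0$. This yields $\nu(y')=Q_{y'}W_0+O(\norm{y-y'})$. As $Q_{y'}F_1(y')=0$, it follows that
\[\nu(y')-\nu(y)=Q_{y'}\bigl(F_1(y)-F_1(y')\bigr)+(Q_{y'}-Q_y)R+O(\norm{y-y'}).\]
The first term is $O(\norm{y-y'})$ because $F_1$ is Lipschitz. So is the second, by Lemma~\ref{lem:flat}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Start from $\rho_0$. Since $X_0$ is finite, adding a smooth function with compact support makes the gradient vanish on $X_0$.

Suppose (iv) holds on $X_{j-1}$. Let $Y_1,Y_2,\dots$ be the pieces of $S_j$, and put $E_l:=X_{j-1}\cup Y_1\cup\dots\cup Y_l$. We modify $\rho$ once for each piece, maintaining that $\nu(y)=Q_y\nabla\rho(y)$ is Lipschitz on $X_j$ and vanishes on $E_l$. For $l=0$ this is Lemma~\ref{lem:normal}.

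Assume it holds for $l-1$. We check that $|\inn{\nu(y)}{y'-y}|\le C\norm{y'-y}^2$ on $E_l$. If $y\in E_{l-1}$, then $\nu(y)=0$. If $y'\in E_{l-1}$, then $\norm{\nu(y)}\le C\norm{y-y'}$. If $y,y'\in Y_l$, then $\norm{\nu(y)}\le C\delta(y)$, and Lemma~\ref{lem:flat}(b) with $b=y$ gives
\[|\inn{\nu(y)}{y'-y}|=|\inn{\nu(y)}{Q_y(y'-y)}|\le C\norm{y'-y}^2.\]
By Proposition~\ref{prop:whi}, there is $\varphi\in C^{1,1}(\R^N)$ with $\nabla\varphi=-\nu$ on $E_l$. Replace $\rho$ by $\rho+\varphi$. The new normal component $\nu(y)+Q_y\nabla\varphi(y)$ vanishes on $E_l$.

It remains to see that $Q_y\nabla\varphi(y)$ is Lipschitz on $X_j$. Since $\nabla\varphi=0$ on $X_{j-1}$, we have $\norm{\nabla\varphi(y)}\le C\delta(y)$ on $S_j$. This handles pairs with one point in $X_{j-1}$. For $y,y'\in S_j$, Lemma~\ref{lem:flat}(a) gives
\[\norm{Q_y\nabla\varphi(y)-Q_{y'}\nabla\varphi(y')}\le\norm{Q_y-Q_{y'}}\norm{\nabla\varphi(y)}+\norm{\nabla\varphi(y)-\nabla\varphi(y')}\le C\norm{y-y'}.\]
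After finitely many modifications, (iv) holds on all of $X$.
\end{proof}

\subsection{From Strata to Subgradients}
We allow an embedding $\iota$ in the next lemma for use in Theorem~\ref{thm:bregman}. The Euler lemma needs only $\iota(x)=x-x^*$.

Let $\iota$ be an analytic embedding of a neighborhood of $x^*$ into $\R^{N-1}$, with $\iota(x^*)=0$ and Jacobian matrix $J_\iota$. For a closed ball $D$ centered at $x^*$, put
\[H:=\iota(D)\times\{0\},\qquad G:=\{(\iota(x),t(x)):x\in D\},\qquad X:=H\cup G.\]
Take $D$ so small that $X$ has diameter at most $1$. By Proposition~\ref{prop:lip}, stratify $X$ so that $H$, $G$, $\iota(D\cap\Omega)\times\{0\}$ and $\{0\}$ are unions of strata. Take $\rho$ from Theorem~\ref{thm:geo}, normalized by $\rho(0)=0$, and define
\begin{equation}\label{eq:Phi}
\Phi(x):=\rho(\iota(x),0),\qquad\xi:=(J_\iota^TJ_\iota)^{-1}\nabla\Phi.
\end{equation}

\begin{lemma}\label{lem:identity}
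For $x\in\Omega$ in the interior of $D$ and $g\in\partial_\Omega f(x)$, we have $|\inn{\xi(x)}g-\ell(t(x))|\le C|t(x)|$.
\end{lemma}
\begin{proof}
Let $x$ be interior to $D$, and put $t:=t(x)$, $a:=(\iota(x),0)$ and $a':=(\iota(x),t)$. The stratum through $a$ lies in $H$. So (iv) and \eqref{eq:Phi} give $\nabla\rho(a)=(J_\iota\xi,0)$, and $a'-a\perp T_a$. By \eqref{eq:inc2},
\[\nabla\rho(a')=(J_\iota\xi,\ \ell(t))+O(|t|).\]
By (iv), this vector is the velocity of a $C^1$ curve in $G$. If $f$ is differentiable at $x$, it therefore equals $(J_\iota\xi',\inn{\nabla f(x)}{\xi'})$ for some $\xi'$. Comparing components gives $\xi'=\xi+O(|t|)$, and then $\inn\xi{\nabla f(x)}=\ell(t)+O(|t|)$. The functions $\xi$ and $t$ are continuous, so this estimate passes to limits of gradients and to their convex combinations. It thus holds for all $g\in\bar\partial f(x)$.

If $x\in\Omega$, the stratum through $a$ lies in $\iota(D\cap\Omega)\times\{0\}$. Then $\xi(x)$ is the velocity of a two-sided $C^1$ curve in $\Omega$, and so is orthogonal to every Fr\'echet normal. By continuity it is orthogonal to $N_\Omega(x)$.
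\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Take $\iota(x)=x-x^*$, so that $\xi=\nabla\Phi$. Part (c) is Lemma~\ref{lem:identity}. Since $T_0=\{0\}$, we have $\nabla\rho(0)=0$, and \eqref{eq:inc2} at $a=0$ gives (a). Integrating (i) along a segment gives
\begin{equation}\label{eq:taylor}
\rho(a+v)-\rho(a)-\inn{\nabla\rho(a)}v=\tfrac12\inn{A(a,\norm v)v}v+O(\norm v^2)\qquad(a\in X,\ 0<\norm v\le1).
\end{equation}
Now (iii) gives the upper bound in (b). On a ball $U$ of radius $R$ it gives the lower bound $\frac12(\log(1/(2R))-C)\norm v^2$. Choose $R$ small.
\end{proof}

\section{Convergence Stability}\label{sec:stab}
The notion in \cite{DLL} requires a method to return to $x^*$ itself. For non-isolated minima, we ask instead that the whole run and its limit be close to $x^*$.

\begin{definition}\label{def:stable}
A point $x^*\in\Omega$ is \emph{stable under summable errors} if there is $\lambda>0$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that every run with length bound $\lambda$, budget at most $\eta$ and $\sum_k\alpha_k=\infty$ stays in $B(x^*,\varepsilon)$ and converges.
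\end{definition}

Let $x^*$ be a local minimum point, and take $\Phi$ and $U=B(x^*,R_0)$ from Theorem~\ref{thm:euler}. After shrinking $U$, part (c) gives
\begin{equation}\label{eq:star}
\inn{\nabla\Phi(x)}g\ge t(x)\ge0\qquad(x\in\Omega\cap U,\ g\in\partial_\Omega f(x)).
\end{equation}
For a convex $f$ on a cube, this inequality holds with $\Phi=\frac12\norm{x-x^*}^2$. If gradient steps are allowed, we also arrange that $U\subseteq\Omega$ and that $\nabla f$ is $L$-Lipschitz on $U$.

We convert $\Phi$ into a distance. Put $\psi(r):=\int_0^r\ell(u)\,du$, which is increasing on $[0,1]$, and $\Lambda:=\psi^{-1}\circ\Phi$.

\begin{lemma}\label{lem:gauge}
For small $r=\norm{x-x^*}>0$,
\[|\Lambda(x)-r|\le\frac{Cr}{\log(1/r)},\qquad\norm{\nabla\Lambda(x)}\le1+\frac C{\log(1/r)}.\]
\end{lemma}
\begin{proof}
Integrating Theorem~\ref{thm:euler}(a) gives $\Phi(x)=\psi(r)+O(r^2)$. For $|\gamma|\le\frac12$ we have $\psi((1+\gamma)r)-\psi(r)=\gamma r^2(\log(1/r)+O(1))$. Taking $\gamma=\pm C'/\log(1/r)$ with $C'$ large proves the first estimate. The second follows from the first, from (a), and from $\nabla\Lambda=\nabla\Phi/\ell(\Lambda)$.
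\end{proof}

Shrink $U$ again so that $\Lambda$ is $2$-Lipschitz on $U$ and $\Lambda(x)\ge\frac12\norm{x-x^*}$. Put $\lambda:=R_0/2$.

\begin{lemma}[Fej\'er monotonicity]\label{lem:step}
There is $R_1\in(0,R_0/3]$ such that every step from $x\in B(x^*,R_1)$ ends in $U$ and satisfies
\[\Phi(x^+)\le\Phi(x)-\begin{cases}\alpha\,t(x^+)+\frac12\norm{x^+-x}^2&\text{for a proximal step},\\ \alpha\,t(x)&\text{for a gradient step}.\end{cases}\]
In particular, $\Lambda(x^+)\le\Lambda(x)$.
\end{lemma}
\begin{proof}
A proximal step ends in $U$ by the length bound. Write $x-x^+=\alpha g$ with $g\in\partial_\Omega f(x^+)$. The lower bound in Theorem~\ref{thm:euler}(b) gives
\[\Phi(x)\ge\Phi(x^+)+\alpha\inn{\nabla\Phi(x^+)}g+\tfrac12\norm{x-x^+}^2,\]
and \eqref{eq:star} finishes this case.

For a gradient step put $g:=\nabla f(x)$ and $t:=t(x)$. Since $\norm g\le L\norm{x-x^*}$, the points $x-\bar\alpha g$ and $x-g/L$ lie in $U$. From $0\le t(x-g/L)\le t-\norm g^2/(2L)$ we get $\norm g^2\le2Lt$. If $t=0$, there is nothing to prove. Otherwise use (b), (c), and the fact that $s^2(\log(1/s)+C)$ is increasing for small $s$:
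\begin{align*}
\Phi(x-\bar\alpha g)-\Phi(x)&\le-\bar\alpha t\bigl(\log(1/t)-C\bigr)+\bar\alpha^2Lt\bigl(\tfrac12\log(1/t)+C\bigr)\\
&\le-\bar\alpha t\bigl((1-\bar\alpha L/2)\log(1/t)-C\bigr).
\end{align*}
Because $\bar\alpha L<2$, this is at most $-\bar\alpha t$ when $R_1$ is small. Convexity of $\Phi$ gives the claim for every $\alpha\le\bar\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Distance bound.} Take $\eta_0<R_1/5$, and put $\eta_k:=\norm{x_0-x^*}+\sum_{i<k}\norm{e_i}\le\eta$. We show by induction that $x_k\in U$ and $\Lambda(x_k)\le2\eta_k$. This is clear for $k=0$. If it holds for $k$, then $x_k$ and, by Lemma~\ref{lem:step}, $x_k^+$ are within $4\eta$ of $x^*$. So $x_{k+1}$ is within $5\eta$ of $x^*$, and
\[\Lambda(x_{k+1})\le\Lambda(x_k^+)+2\norm{e_k}\le2\eta_{k+1}.\]

All the points involved thus lie in the closed ball of radius $5\eta$. By Lemma~\ref{lem:gauge}, $\Lambda$ has Lipschitz constant $1+O(1/\log(1/\eta))$ on this ball. Repeating the induction with this constant in place of $2$, and then using the first estimate of Lemma~\ref{lem:gauge}, proves \eqref{eq:main}.

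\emph{Convergence.} Let $y_k:=x_k^+$ for a proximal step and $y_k:=x_k$ for a gradient step. The function $\Phi$ is nonnegative and Lipschitz on $U$. Summing Lemma~\ref{lem:step} therefore shows that $\sum_k\alpha_kt(y_k)<\infty$, and that the squared lengths of the proximal steps are summable.

As $\sum_k\alpha_k=\infty$, a subsequence of $(y_k)$ converges to a point $\bar x\in\Omega\cap U$ with $t(\bar x)=0$. This is a local minimum point. It is also a cluster point of $(x_k)$, since $e_k\to0$. Hence there are tails of the run with arbitrarily small budget at $\bar x$, and late tails satisfy the length bound belonging to $\bar x$. Applying \eqref{eq:main} at $\bar x$ to these tails gives $x_k\to\bar x$.

\emph{Trajectories.} While the trajectory is in $U$, \eqref{eq:star} gives $(\Phi\circ x)'\le-t(x)+\norm{\nabla\Phi(x)}\norm e$ almost everywhere. Thus $(\Lambda\circ x)'\le\norm{\nabla\Lambda(x)}\norm e$ where $x\ne x^*$, and this derivative vanishes almost everywhere on $\{x=x^*\}$. Up to the first exit from $B(x^*,5\eta)$ we get $\Lambda(x)\le2\eta$, so no exit occurs. Lemma~\ref{lem:gauge} then gives the sharp bound. Finally $\int_0^\infty t(x)<\infty$, so some cluster point is a local minimum point with value $f(x^*)$. Applying the bound at that point proves convergence.
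\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Necessity.} Suppose $x^*$ is stable, with length bound $\lambda$, and is not a local minimum point. Apply Theorem~\ref{thm:euler} at $x^*$. Choose $\varepsilon$ so that the closed ball of radius $\varepsilon$ lies in $U$ and $|t|<e^{-C}$ on it.

Let $L_0$ be a Lipschitz constant of $f$ on $\Omega$, and fix $\alpha>0$ with $2\alpha L_0<\lambda$. Take $x_0\in\Omega$ close to $x^*$ with $t(x_0)<0$, and let $x_{k+1}$ minimize $f+\norm{\cdot-x_k}^2/(2\alpha)$ on $\Omega$. Comparison with $x_k$ shows that $f(x_{k+1})\le f(x_k)$ and $\norm{x_{k+1}-x_k}\le2\alpha L_0$. This is a run without errors, so it converges to some $\bar x$ in the closed ball, with $t(\bar x)<0$. The vectors $(x_k-x_{k+1})/\alpha\in\partial_\Omega f(x_{k+1})$ tend to zero. Part (c) then gives $|\ell(t(\bar x))|\le C|t(\bar x)|$, contradicting $0<|t(\bar x)|<e^{-C}$.

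\emph{Sufficiency} is Theorem~\ref{thm:main}. The last assertion follows by applying \eqref{eq:main} to tails of the run, as above.
\end{proof}

The method also covers splitting algorithms. Suppose $f=f_1+f_2$ with $f_1$ analytic. The proximal gradient step with constant step size $\alpha$ satisfies
\[x-\alpha\nabla f_1(x)-x^+\in\alpha\,\partial_\Omega f_2(x^+).\]
For $f_2=0$ it is the projected gradient step. With $b:=\frac12\norm\cdot^2-\alpha f_1$, the inclusion reads
\begin{equation}\label{eq:breg}
\nabla b(x)-\nabla b(x^+)\in\alpha\,\partial_\Omega f(x^+).
\end{equation}
The next theorem applies to this step whenever $\alpha\nabla^2f_1(x^*)\prec I$.

\begin{theorem}[Proximal gradient and Bregman methods]\label{thm:bregman}
Let $x^*$ be a local minimum point, and let $b$ be analytic near $x^*$ with $\nabla^2b(x^*)$ positive definite. Consider runs all of whose steps satisfy $x^+\in\Omega$, \eqref{eq:breg} and $\norm{x^+-x}\le\lambda$. For these runs Theorem~\ref{thm:main} holds with $C\eta$ as the right-hand side of \eqref{eq:main}.
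\end{theorem}

\begin{proposition}[Janet--Cartan; see {\cite[Chapter~1]{HH}}]\label{prop:jc}
Every analytic Riemannian metric is locally induced by an analytic embedding into a Euclidean space.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bregman}]
By Proposition~\ref{prop:jc}, choose $\iota$ with $\iota(x^*)=0$ and $J_\iota^TJ_\iota=\nabla^2b$. Define $\Phi$ and $\xi$ by \eqref{eq:Phi}. Use $p=\nabla b(x)$ as a local coordinate, and put $\Psi(p):=\Phi(x)$. Then $\nabla\Psi(p)=\xi(x)$.

We have $\Psi=\rho\circ\chi$ for an analytic embedding $\chi$ with values in $X$. Apply \eqref{eq:taylor} and (iii) with $a=\chi(p)$ and
\[v=\chi(p')-\chi(p)=J_\chi(p)(p'-p)+O(\norm{p'-p}^2).\]
On a ball of radius $R$ about $\nabla b(x^*)$, this gives
\[\Psi(p')\ge\Psi(p)+\inn{\nabla\Psi(p)}{p'-p}+\bigl(c\log(1/R)-C\bigr)\norm{p'-p}^2\]
for some $c>0$. Take $R$ small, $p=\nabla b(x^+)$ and $p'=\nabla b(x)$. By \eqref{eq:breg} and Lemma~\ref{lem:identity}, the proximal inequality of Lemma~\ref{lem:step} holds whenever $x$ and $x^+$ are near $x^*$.

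Next, \eqref{eq:inc2} at $a=0$ gives $\Phi(x)=\psi(\norm{\iota(x)})+O(r^2)$ and $\norm{\nabla\Phi(x)}\le C\ell(r)$, where $r=\norm{x-x^*}$. As in Lemma~\ref{lem:gauge}, $\Lambda=\psi^{-1}\circ\Phi$ is therefore Lipschitz and comparable to $r$ near $x^*$. The proof of Theorem~\ref{thm:main} now applies with these constants in place of $2$.
\end{proof}

\begin{remark}
Finitely many graphs and constraint sets can be included in $X$ at once, and a single $\Phi$ then serves them all. So \eqref{eq:main} also holds for runs that switch in any order among finitely many objectives sharing the local minimum point $x^*$. An example is the family of sample losses of a network that interpolates its data.
\end{remark}

\section{Discussion and Open Problems}\label{sec:disc}
Near any local minimum point, a piecewise analytic function admits a distance $\Lambda$, asymptotic to the Euclidean one, that exact gradient and proximal steps do not increase. This settles the effect of summable errors on these methods there. Section~\ref{sec:nec} shows that the conclusion extends neither to saddle points nor to arbitrary descent methods. Three questions remain.

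\begin{enumerate}
\item \emph{Effective constants.} The radius $\eta_0$ and the constant $C$ depend on $x^*$ through a stratification and a resolution, and the proof gives no useful bounds on them. Can they be estimated for specific network architectures? Can the term $C/\log(1/\eta)$ in \eqref{eq:main} always be replaced by a positive power of $\eta$?

\item \emph{Adaptive metrics.} Theorem~\ref{thm:bregman} allows a fixed analytic metric. Example~\ref{ex:min} shows that arbitrarily small adaptive changes of direction, combined with summable errors, can cause a drift of order one. It is open which of these two behaviors quasi-Newton and adaptive gradient methods exhibit.

\item \emph{Other tame classes.} Lipschitz stratifications can fail to exist in o-minimal structures that are not polynomially bounded \cite{NV}. Does Theorem~\ref{thm:iff} nevertheless hold for all locally Lipschitz functions definable in such structures?
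\end{enumerate}

\end{document}
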